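\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\ent}{\mathbf{Ent}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Invariances in entropy estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barthe and Cordero-Erausquin showed that symmetries can make up for a lack of convexity in variance estimates. We prove the corresponding result for entropy, with the same threshold. Let $e^{-\Phi}dx$ be a probability measure invariant under a finite reflection group with no non-zero fixed vector, with $D^2\Phi\ge-\alpha\,\id$, $\alpha\ge0$. If its conditional measures on the lines orthogonal to the mirrors have spectral gap at least $\lambda>\alpha$ and satisfy a uniform logarithmic Sobolev inequality, then it satisfies a dimension-free logarithmic Sobolev inequality. No upper bound on the Hessian is needed, and the statement fails for $\alpha>\lambda$. For general isometries, a uniform version of the hypothesis of Barthe and Cordero-Erausquin gives a two-level transport inequality. We apply this to spin systems with symmetric convex interactions of any strength.
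\end{abstract}

\section{Introduction}
Logarithmic Sobolev and transport inequalities control the large deviations of a measure in high dimension much more precisely than a Poincar\'e inequality does. For a probability measure $\sigma$ on a Euclidean space, let $\gap(\sigma)$ and $\ls(\sigma)$ be the largest constants such that
$$\gap(\sigma)\,\var_\sigma(h)\le\int|\nabla h|^2d\sigma,\qquad
\ls(\sigma)\,\ent_\sigma(h^2)\le2\int|\nabla h|^2d\sigma$$
for all bounded Lipschitz $h$, where $\ent_\sigma(f)=\int f\log f\,d\sigma-\int f\,d\sigma\,\log\int f\,d\sigma$. One has $\ls(\sigma)\le\gap(\sigma)$. By the theorem of Otto and Villani~\cite{OV,BoGL}, Talagrand's inequality
\begin{equation}\label{OV}
\ls(\sigma)\,W_2^2(\nu,\sigma)\le2\,\KL(\nu|\sigma)
\end{equation}
holds for every probability measure $\nu$. Here $W_2$ is the quadratic Wasserstein distance and $\KL$ the relative entropy.

Our starting point is the main theorem of Barthe and Cordero-Erausquin~\cite[Theorem~3]{BC}, which grew out of Klartag's work on unconditional convex bodies~\cite{K}. Let $d\mu=e^{-\Phi}dx$ be invariant under isometries $R_i$, and suppose that the subspaces $E_i=\fix(R_i)^\perp$ satisfy $\sum c_iP_{E_i}=\id$ with $c_i>0$. Write $\mu_{x,E_i}$ for the conditional measure on $x+E_i$. The theorem says that, for invariant functions, the Hessian in the Brascamp--Lieb variance inequality can be replaced by
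\begin{equation}\label{defH}
H(x)=D^2\Phi(x)+\sum_ic_i\,\gap(\mu_{x,E_i})\,P_{E_i},
\end{equation}
provided $H>0$. In particular, if
\begin{equation}\label{threshold}
D^2\Phi\ge-\alpha\,\id,\qquad\gap(\mu_{x,E_i})\ge\lambda\ \text{ for all }x,i,\qquad0\le\alpha<\lambda,
\end{equation}
then invariant functions have a spectral gap $\lambda-\alpha$. General functions are reached in~\cite[Theorem~13]{BC} through a spectral assumption on the group, with a loss in the constant.

For log-concave measures, the dimensional bounds drawn from this theorem have been superseded. The KLS conjecture was proved by Mikulincer and Zadik~\cite{MZ} in the unconditional case, and in general by Bizeul, Klartag and Lehec~\cite{BKL}, using a criterion of Song and Zhang. The preprint~\cite{OAI} gives a dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. For such measures see also~\cite{BK} on symmetries and spectral gaps, and~\cite{C,CG} on transport forms of variance inequalities. All these results assume convexity, whereas~\eqref{threshold} allows a definite amount of concavity. The criteria of Otto--Reznikoff~\cite{OR} and Marton~\cite{Ma} do allow non-convex potentials, but they need two-sided bounds on the mixed derivatives of $\Phi$, which~\eqref{threshold} does not provide.

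We show that~\eqref{threshold} governs entropy as well as variance. Our main result, Theorem~\ref{th:lsi}, concerns the case where the $R_i$ are the reflections of a finite reflection group with no non-zero fixed vector. It gives
\begin{equation}\label{main}
\text{\eqref{threshold}}\ \text{ and }\ \inf_{x,i}\ls(\mu_{x,E_i})\ge\rho>0
\quad\Longrightarrow\quad\ls(\mu)\ge c(\alpha,\lambda,\rho)>0 .
\end{equation}
The inequality holds for all functions, and the constant depends neither on the dimension nor on the group. The ratios $\alpha/\lambda$ and $\alpha/\rho$ are not assumed to be small. Product measures show that the assumption involving $\rho$ cannot be dropped, and for $\alpha>\lambda$ even the spectral gap may degenerate (Proposition~\ref{prop:sharp}).

For arbitrary isometries we obtain transport inequalities (Theorem~\ref{th:transport}). Assume that $H$ and the conditional gaps are bounded below by positive constants, and that $D^2\Phi$ has some lower bound; this covers~\eqref{threshold}. With no further hypothesis, $\mu$ then has a two-level concentration property of the kind found by Talagrand for the exponential measure~\cite{T}. If the conditional measures also satisfy a uniform logarithmic Sobolev inequality, then $\mu$ satisfies the quadratic transport inequality, with a constant involving $\max_i\dim E_i$ but not the ambient dimension. Nothing is assumed about the group generated by the $R_i$. We do not prove~\eqref{main} in this generality. Our estimates are uniform ones, and we do not try to improve the pointwise weight $H^{-1}$ of~\cite{BC}.

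\bigskip

Section~\ref{sec:var} recalls the variance estimate and extends it to all functions. Section~\ref{sec:pert} contains perturbation lemmas for conditional measures. In Section~\ref{sec:transport} we prove the transport inequalities, by showing that the maximizers of a dual functional inherit the symmetries of $\mu$. Section~\ref{sec:lsi} passes from transport to the logarithmic Sobolev inequality. For this we observe a random set of blocks of variables through Gaussian noise: the observed blocks gain convexity, while the others keep their symmetries. Section~\ref{sec:spin} deals with spin systems and Section~\ref{sec:sharp} with the threshold. A lemma on reflection groups is left to the Appendix.

\bigskip

We end with some notation. Throughout, $d\mu=e^{-\Phi}dx$ is a probability measure on $\R^n$ with $\Phi$ of class $C^2$. For a subspace $E$, $P_E$ is the orthogonal projection onto $E$, and $\mu_{x,E}$ is the probability measure on $E$ with density proportional to $y\mapsto e^{-\Phi(P_{E^\perp}x+y)}$. It is identified with a measure on $x+E$, and any hypothesis on it includes the integrability of this density. For a bounded function $v$ and a probability measure $\sigma$ we set
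$$\sigma^v=\frac{e^v\,\sigma}{\int e^vd\sigma},\qquad
\Lambda_\sigma(v)=\log\int e^vd\sigma-\int v\,d\sigma .$$
We often use that a bounded function with Lipschitz gradient has a bounded gradient. The unit ball of $\ell_p^n$ is $B_p^n$.

\section{Variance estimates from conditional measures}\label{sec:var}

It will be important later that the projections may sum to less than the identity.

\begin{setting}\label{setting}
The measure $\mu$ is invariant under linear isometries $R_1,\dots,R_m\ne\id$, where $m\ge0$, and $G$ is the closed group they generate. We put $E_i=\fix(R_i)^\perp$ and $P_i=P_{E_i}$. The numbers $c_i>0$ satisfy $\sum c_iP_i\le\id$. There are $\alpha\ge0$ and $\lambda,\delta>0$ such that, with $H$ given by~\eqref{defH},
$$D^2\Phi(x)\ge-\alpha\,\id,\qquad\gap(\mu_{x,E_i})\ge\lambda,\qquad H(x)\ge\delta\,\id\qquad\text{for all }x,i.$$
We write $\kappa=\min(\delta,\lambda)$ and $\theta=\delta/(\alpha+\delta)$.
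\end{setting}

If $\sum c_iP_i=\id$ and~\eqref{threshold} holds, one can take $\kappa=\delta=\lambda-\alpha$ and $\theta=1-\alpha/\lambda$. Note that $R_i$ preserves each $\mu_{x,E_i}$ and fixes no non-zero vector of $E_i$. In particular these measures are centered.

The first assertion below is the theorem of~\cite{BC}. The second uses the antisymmetrization of~\cite{K} and~\cite[\S6.2]{BC}, which was applied there to log-concave measures.

\begin{proposition}\label{prop:gap}
In Setting~\ref{setting}, every $G$-invariant locally Lipschitz $f\in L^2(\mu)$ satisfies
\begin{equation}\label{BC}
\var_\mu(f)\le\int H^{-1}\nabla f\cdot\nabla f\,d\mu .
\end{equation}
This only uses the invariances, $\sum c_iP_i\le\id$ and $H>0$. Moreover $\gap(\mu)\ge\kappa$.
\end{proposition}

\begin{proof}
We check that the proof in~\cite{BC} tolerates $\sum c_iP_i\le\id$. Let $L=\Delta-\nabla\Phi\cdot\nabla$. By the duality lemma~\cite[Lemma~1]{BC}, \eqref{BC} holds as soon as $\int(Lu)^2d\mu\ge\int H\nabla u\cdot\nabla u\,d\mu$ for all invariant $u\in C_c^2$. Bochner's formula reads
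$$\int(Lu)^2d\mu=\int\big(\|D^2u\|_{HS}^2+D^2\Phi\,\nabla u\cdot\nabla u\big)\,d\mu .$$
For a symmetric matrix $A$ we have $\|A\|_{HS}^2\ge\sum c_i\mathrm{Tr}(P_iA^2P_i)\ge\sum c_i\|P_iAP_i\|_{HS}^2$. The vector $\int P_i\nabla u\,d\mu_{x,E_i}\in E_i$ is fixed by $R_i$, so it is zero. The Poincar\'e inequality for $\mu_{x,E_i}$, applied to the coordinates of $P_i\nabla u$, now gives the required bound.

For the last claim, let $\mathcal E$ be the closure of the form $\int|\nabla u|^2d\mu$ on $C_c^\infty$. Its domain contains the bounded Lipschitz functions. Let $\mathcal V$ be the spectral subspace of the associated operator for the interval $[0,\kappa)$. It is stable under $G$, it contains the constants, and $\mathcal E(u)<\kappa\|u\|_2^2$ for all non-zero $u\in\mathcal V$.

For $u\in C_c^\infty$, the function $w=u\circ R_i-u$ has mean zero for every $\mu_{x,E_i}$, so $\mathcal E(w)\ge\lambda\|w\|_2^2$. This extends by density to all $u$ in the domain. Hence the elements of $\mathcal V$ are $G$-invariant. By density and averaging over $G$, \eqref{BC} gives $\mathcal E(u)\ge\delta\,\var_\mu(u)$ for invariant $u$ in the domain. So $\mathcal V$ contains no non-zero function of mean zero, that is, $\gap(\mu)\ge\kappa$.
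\end{proof}

Logarithmic Sobolev inequalities for conditional measures will be used only through one consequence. The number $\lambda$ being given, we say that $\sigma$ satisfies $(Q_\gamma)$, where $\gamma>0$, if for all bounded Lipschitz $h$
\begin{equation}\tag{$Q_\gamma$}
\gamma\,\big\|\,|y|\,h\,\big\|_{L^2(\sigma)}\le\|\nabla h\|_{L^2(\sigma)}+\sqrt\lambda\,\|h\|_{L^2(\sigma)} .
\end{equation}

\begin{fact}\label{fact:Q}
Let $\sigma$ be a centered, absolutely continuous probability measure in dimension at most $d$, with $\ls(\sigma)\ge\rho>0$. Then, in $L^2(\sigma)$,
$$\big\|\,|y|\,h\,\big\|\le\frac2\rho\,\|\nabla h\|+\sqrt{\frac d\rho}\,\|h\| .$$
In particular $(Q_\gamma)$ holds with $\gamma=\min(\rho,\lambda)/(2\sqrt d)$.
\end{fact}

\begin{proof}
If $\|h\|=1$, then $\|\,|y|h\|\le W_2(h^2\sigma,\sigma)+\|\,|y|\,\|$. The first term is at most $2\|\nabla h\|/\rho$, by~\eqref{OV} and the logarithmic Sobolev inequality. The second is at most $\sqrt{d/\rho}$, by the Poincar\'e inequality.
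\end{proof}

\section{Perturbations of conditional measures}\label{sec:pert}

In this section $\sigma$ is a probability measure with a positive continuous density on a Euclidean space. To reach the threshold $\alpha=\lambda$, we need small perturbations to change the spectral gap by a factor close to $1$. This follows from a classical ground state transformation; compare~\cite{AS}.

\begin{lemma}\label{lem:stab}
Assume $\gap(\sigma)\ge\lambda$. Let $v$ be bounded and Lipschitz, with $|\nabla v(y)|\le M+\beta|y|$. If $\beta>0$, assume also $(Q_\gamma)$. If $\eta:=M/(2\sqrt\lambda)+\beta/\gamma\le1$, then
$$\gap(\sigma^v)\ge(1-\eta)^2\,\gap(\sigma).$$
\end{lemma}

\begin{proof}
We may assume $\int e^vd\sigma=1$. Let $g$ be bounded and Lipschitz. After adding a constant to $g$, the function $h=ge^{v/2}$ has mean zero for $\sigma$. With norms taken in $L^2(\sigma)$, we get $\sqrt\lambda\|h\|\le\|\nabla h\|$, and $(Q_\gamma)$ gives $\gamma\|\,|y|h\|\le2\|\nabla h\|$. Thus $\frac12\|h\nabla v\|\le\eta\|\nabla h\|$, and
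$$\int|\nabla g|^2d\sigma^v=\big\|\nabla h-\tfrac12h\nabla v\big\|^2\ge(1-\eta)^2\,\gap(\sigma)\,\|h\|^2 .$$
Finally $\|h\|^2=\int g^2d\sigma^v\ge\var_{\sigma^v}(g)$.
\end{proof}

The next computation is in the spirit of Bobkov and Ledoux~\cite{BL}.

\begin{lemma}\label{lem:laplace}
Let $w$ be bounded with $\beta$-Lipschitz gradient, and let $\ell\ge2\beta>0$. Assume that $\ell\,\var_{\sigma^{sw}}(g)\le\int|\nabla g|^2d\sigma^{sw}$ for all $s\in[0,1]$ and for the two functions $g=w$ and $g=|\nabla w|^2$. Then
$$\Lambda_\sigma(w)\le\frac3{4\ell}\int|\nabla w|^2d\sigma .$$
\end{lemma}

\begin{proof}
Let $J(s)=\int|\nabla w|^2d\sigma^{sw}$. Its derivative is the covariance of $w$ and $|\nabla w|^2$ under $\sigma^{sw}$. Since $|\nabla|\nabla w|^2|\le2\beta|\nabla w|$ almost everywhere, the Cauchy--Schwarz inequality gives $J'\le(2\beta/\ell)J\le J$. Hence
$$\frac{d^2}{ds^2}\Lambda_\sigma(sw)=\var_{\sigma^{sw}}(w)\le\frac{e^sJ(0)}\ell .$$
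We conclude by Taylor's formula, as $\int_0^1(1-s)e^sds=e-2<3/4$.
\end{proof}

We combine the two lemmas in the form needed for the symmetrization. In case (ii) below, $\nabla a_1(0)$ may be arbitrarily large.

\begin{lemma}\label{lem:fibre}
Assume $\gap(\sigma)\ge\lambda$ and $0<\eps\le\lambda/12$. Let $a_0,a_1$ be bounded functions with $2\eps$-Lipschitz gradients. Suppose that either
\begin{enumerate}
\item[(i)] $|\nabla a_0|$ and $|\nabla a_1|$ are at most $\sqrt\lambda/4$ everywhere, or
\item[(ii)] $\sigma$ satisfies $(Q_\gamma)$, $\eps\le\gamma/500$ and $\nabla a_0(0)=0$.
\end{enumerate}
Then $w=a_1-a_0$ satisfies $\displaystyle\Lambda_{\sigma^{a_0}}(w)\le\frac1{12\eps}\int|\nabla w|^2d\sigma^{a_0}$.
\end{lemma}

\begin{proof}
Put $a_s=(1-s)a_0+sa_1$ and $\sigma_s=\sigma^{a_s}$. In case (i), Lemma~\ref{lem:stab} with $\eta=1/8$ gives $\gap(\sigma_s)\ge3\lambda/4$ for $s\in[0,1]$. Lemma~\ref{lem:laplace} applies to $\sigma_0$ with $\beta=4\eps$ and $\ell=3\lambda/4$, and yields the constant $1/\lambda\le1/(12\eps)$.

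In case (ii), let $p=\nabla a_1(0)=\nabla w(0)$, so that $|\nabla a_s(y)|\le|p|+2\eps|y|$. If $|p|\le\sqrt\lambda/8$, then Lemma~\ref{lem:stab} applies with $\eta\le\frac1{16}+\frac1{250}\le\frac18$, and we conclude as before.

Assume now $\sqrt\lambda<8|p|$, and let $r_s^2=\int|y|^2d\sigma_s$. Applying $(Q_\gamma)$ to $h=(d\sigma_s/d\sigma)^{1/2}$ shows that $r_s$ is finite and that
$$\gamma r_s\le\tfrac12\big(|p|+2\eps r_s\big)+8|p| .$$
So $r_s\le9|p|/\gamma$. By convexity of the log-Laplace transform, and since $|w(y)-w(0)|\le|p||y|+2\eps|y|^2$,
$$\Lambda_{\sigma_0}(w)\le\int w\,d\sigma_1-\int w\,d\sigma_0\le|p|(r_0+r_1)+2\eps(r_0^2+r_1^2)\le\frac{19|p|^2}\gamma .$$
On the other hand $\|\nabla w\|_{L^2(\sigma_0)}\ge|p|-4\eps r_0\ge\frac9{10}|p|$. The inequality thus holds with the constant $24/\gamma\le1/(12\eps)$.
\end{proof}

\section{Transport inequalities for measures with invariances}\label{sec:transport}

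In Setting~\ref{setting}, let $B$ be the convex hull of the origin and of the sets $U(E_i\cap B_2^n)$, for $U\in G$ and $i\le m$. Let $\|\cdot\|_B$ be its gauge, with values in $[0,\infty]$. For the coordinate reflections, $B=B_1^n$. Given a cost $c$, we denote by $\mathcal T_c(\nu,\mu)$ the infimum of $\E\,c(X'-X)$ over all couplings with $X'\sim\nu$ and $X\sim\mu$.

\begin{theorem}\label{th:transport}
Assume Setting~\ref{setting}, and let $\nu$ be any probability measure on $\R^n$.
\begin{enumerate}
\item[(i)] We have $\mathcal T_c(\nu,\mu)\le\KL(\nu|\mu)$ for the cost
$$c(v)=\inf_{w\in\R^n}\Big\{\frac\kappa{48}|v-w|^2+\frac{\theta\sqrt\lambda}4\|w\|_B\Big\}.$$
\item[(ii)] If all the measures $\mu_{x,E_i}$ satisfy $(Q_\gamma)$, then
$$W_2^2(\nu,\mu)\le\frac{2000}{\min(\kappa,\theta\gamma)}\,\KL(\nu|\mu).$$
When $\ls(\mu_{x,E_i})\ge\rho>0$ and $\dim E_i\le d$ for all $x,i$, this holds with $\gamma=\min(\rho,\lambda)/(2\sqrt d)$.
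\end{enumerate}
\end{theorem}

We prove both parts together. Define a number $\eps$ and a set $K$ by
\begin{align*}
\text{(i)}\quad&\eps=\kappa/12,&&K=\{p\,;\ |P_iUp|\le\theta\sqrt\lambda/4\ \text{ for all }U\in G,\ i\le m\};\\
\text{(ii)}\quad&\eps=\min(\kappa,\theta\gamma)/500,&&K=\R^n .
\end{align*}
The set $K$ is closed, convex, symmetric and $G$-invariant. If $h_K$ is its support function, the claim in both cases is $\mathcal T_c\le\KL$ for
\begin{equation}\label{cost}
c(v)=\inf_w\Big\{\frac\eps4|v-w|^2+h_K(w)\Big\}.
\end{equation}
Call $u$ \emph{$K$-Lipschitz} if $u(x)-u(y)\le h_K(x-y)$ for all $x,y$. For $u$ of class $C^1$, this means that $\nabla u$ takes its values in $K$.

We use the dual approach of Bobkov and G\"otze~\cite{BG}. The idea that only semi-convex test functions matter comes from Gozlan, Roberto and Samson~\cite{GRS}, and two-sided Hessian bounds are provided by the regularization of Lasry and Lions~\cite{LL}. Write $Q_t\psi(x)=\inf_y\{\psi(y)+|x-y|^2/(2t)\}$.

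\begin{fact}\label{fact:HL}
Let $\psi$ be bounded and $K$-Lipschitz, with $\psi+|\cdot|^2/(4t)$ convex. Then $a=Q_t\psi$ is $K$-Lipschitz, $\inf\psi\le a\le\psi$, the gradient $\nabla a$ is $\frac1t$-Lipschitz, and the infimum defining $a(x)$ is attained at $y=x-t\nabla a(x)$.
\end{fact}

\begin{proof}
The function $a$ is an infimum of translates of $\psi$ plus constants, so it is $K$-Lipschitz. The function $a-|\cdot|^2/(2t)$ is concave, as an infimum of affine functions. Moreover
$$\psi(y)+\frac{|x-y|^2+|x|^2}{2t}=\psi(y)+\frac{|y|^2}{4t}+\frac{|2x-y|^2}{4t}$$
is convex in $(x,y)$, so $a+|\cdot|^2/(2t)$ is convex. Thus $a$ is $C^1$ with $\frac1t$-Lipschitz gradient. If $y$ is a minimizer for $x$, then $\psi(y)+|\cdot-y|^2/(2t)$ touches $a$ from above at $x$, whence $\nabla a(x)=(x-y)/t$.
\end{proof}

Let $\mathcal C$ be the class of bounded $C^1$ functions whose gradient is $\eps$-Lipschitz and takes its values in $K$. Put $Q=Q_{1/(2\eps)}$. If $\varphi\in\mathcal C$, then $a=Q\varphi$ is bounded, and its gradient is $2\eps$-Lipschitz with values in $K$. The function $y\mapsto\varphi(y)+\eps|x-y|^2$ is $\eps$-strongly convex, and is minimal at $x-\nabla a(x)/(2\eps)$. Therefore
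\begin{equation}\label{strong}
\varphi(y)+\eps|x-y|^2\ge a(x)+\frac1{8\eps}\big|\nabla a(x)+2\eps(y-x)\big|^2\qquad\text{for all }x,y .
\end{equation}

\begin{proposition}\label{prop:dual}
Every $\varphi\in\mathcal C$ satisfies $\displaystyle\Psi(\varphi):=\log\int e^{Q\varphi}d\mu-\int\varphi\,d\mu\le0$.
\end{proposition}

\begin{proof}
Fix $N>0$ and let $\mathcal C_N=\{\varphi\in\mathcal C\,;\ |\varphi|\le N\}$. This set is convex and stable under $G$. By the Arzel\`a--Ascoli theorem, it is compact for the locally uniform convergence of functions and gradients. For $\varphi\in\mathcal C_N$ we have $|Q\varphi|\le N$, and the infimum defining $Q\varphi(x)$ can be restricted to $\eps|x-y|^2\le2N$. By dominated convergence, $\Psi$ is continuous on $\mathcal C_N$. Let $\varphi$ be a maximizer and $a=Q\varphi$. It is enough to prove $\Psi(\varphi)\le0$.

\medskip\noindent\emph{Step 1: $a$ is $G$-invariant.}
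Fix $i$. A bar will denote the average $\bar u=\int u\circ U\,dU$ for the Haar probability measure on the closed group generated by $R_i$. Set $w=a-\bar a$. Since $Q(\varphi\circ U)=a\circ U$, we can write~\eqref{strong} for $\varphi\circ U$ and average over $U$. The mean square of a random vector is at least its variance, and $\nabla(a\circ U)-\nabla\bar a=\nabla(w\circ U)$. Taking the infimum over $y$, we obtain
\begin{equation}\label{gain}
Q\bar\varphi\ \ge\ \bar a+\frac1{8\eps}\,\overline{|\nabla w|^2}.
\end{equation}
For $x\in\R^n$ put
$$\sigma_x=(\mu_{x,E_i})^{\bar a},\qquad Z(x)=\int e^{\bar a}d\mu_{x,E_i},\qquad J(x)=\int|\nabla w|^2d\sigma_x .$$
The measure $\sigma_x$ is $R_i$-invariant. Hence $\int w\,d\sigma_x=0$ and $\int\overline{|\nabla w|^2}\,d\sigma_x=J(x)$. By~\eqref{gain} and Jensen's inequality,
$$\int e^{Q\bar\varphi}d\mu_{x,E_i}\ge Z(x)\,e^{J(x)/(8\eps)} .$$
Next, apply Lemma~\ref{lem:fibre} to $\mu_{x,E_i}$, with $a_0$ and $a_1$ the restrictions of $\bar a$ and $a$ to $x+E_i$. In case (i) its hypothesis follows from $\nabla a,\nabla\bar a\in K$. In case (ii), $\nabla\bar a(P_{E_i^\perp}x)$ is fixed by $R_i$, so $\nabla a_0(0)=0$. As $|P_i\nabla w|\le|\nabla w|$, we get
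$$\int e^{a}d\mu_{x,E_i}=Z(x)\int e^wd\sigma_x\le Z(x)\,e^{J(x)/(12\eps)} .$$
Integrate both estimates with respect to $d\mu(x)$. Since $\bar\varphi\in\mathcal C_N$ has the same mean as $\varphi$, maximality forces $J=0$ almost everywhere. So $w$ is constant, and $\bar w=0$ gives $w=0$. Thus $a$ is invariant under each $R_i$, hence under $G$.

\medskip\noindent\emph{Step 2: variance estimates for $\mu^{sa}$.}
Let $u$ be smooth, bounded and $G$-invariant, with a $2\eps$-Lipschitz gradient taking its values in $K$. In case (i) we have $|P_i\nabla u|\le\theta\sqrt\lambda/4$. In case (ii), $P_i\nabla u$ vanishes on $\fix(R_i)$, so $|P_i\nabla u(x)|\le2\eps|P_ix|$. In both cases Lemma~\ref{lem:stab} gives, with $\eta=\theta/8$,
$$\gap\big((\mu^u)_{x,E_i}\big)\ge(1-\eta)^2\,\gap(\mu_{x,E_i}).$$
The matrix~\eqref{defH} associated with $\mu^u$ is therefore at least
$$(1-\eta)^2H+\big(1-(1-\eta)^2\big)D^2\Phi-2\eps\,\id\ \ge\ \big(\delta-2\eta(\alpha+\delta)-2\eps\big)\id\ \ge\ \frac\delta2\,\id .$$
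By~\eqref{BC}, every bounded Lipschitz invariant $g$ satisfies $\frac\delta2\var_{\mu^u}(g)\le\int|\nabla g|^2d\mu^u$. The same holds for $u=sa$ with $s\in[0,1]$. Indeed, convolution with radial mollifiers approximates $sa$ uniformly by functions $u$ as above.

\medskip\noindent\emph{Step 3: conclusion.}
The functions $a$ and $|\nabla a|^2$ are bounded, Lipschitz and invariant. Lemma~\ref{lem:laplace} with $\beta=2\eps$ and $\ell=\delta/2$ gives
$$\Lambda_\mu(a)\le\frac3{2\delta}\int|\nabla a|^2d\mu\le\frac1{8\eps}\int|\nabla a|^2d\mu\le\int(\varphi-a)\,d\mu .$$
The last inequality is~\eqref{strong} with $y=x$. This says that $\Psi(\varphi)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transport}]
Let $c$ be the cost~\eqref{cost}. By Kantorovich duality~\cite[Theorem~1.3]{V}, it suffices to show that $\int g\,d\nu-\int f\,d\mu\le\KL(\nu|\mu)$ when $f,g$ are bounded, continuous and satisfy $g(x)-f(y)\le c(x-y)$.

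Put $\psi(y)=\sup_x\{g(x)-c(x-y)\}$, so that $g\le\psi\le f$. The cost $c$ is $K$-Lipschitz and $c-\frac\eps4|\cdot|^2$ is concave. Hence $\psi$ is $K$-Lipschitz and $\psi+\frac\eps4|\cdot|^2$ is convex. By Fact~\ref{fact:HL}, $\varphi=Q_{1/\eps}\psi$ belongs to $\mathcal C$, and $\varphi\le f$. Since $c\le\frac\eps4|\cdot|^2$, we have $g\le Q_{2/\eps}\psi=Q_{1/\eps}\varphi\le Q\varphi$. The variational formula for entropy and Proposition~\ref{prop:dual} give
$$\int g\,d\nu-\int f\,d\mu\le\int Q\varphi\,d\nu-\int\varphi\,d\mu\le\KL(\nu|\mu)+\Psi(\varphi)\le\KL(\nu|\mu).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:conc}
In Setting~\ref{setting}, for every Borel set $A$ of positive measure and every $r>0$,
$$\mu\Big(A+10\sqrt{\frac r\kappa}\,B_2^n+\frac{4r}{\theta\sqrt\lambda}\,B\Big)\ge1-\frac{e^{-r}}{\mu(A)} .$$
\end{corollary}

\begin{proof}
This is Marton's argument. Let $A'$ be the complement of the enlarged set, which we may assume to have positive measure. For the cost in (i) we have $2c((x-y)/2)\ge r$ whenever $x\in A'$ and $y\in A$. As $c$ is even and convex, $2c((x-y)/2)\le c(x-z)+c(y-z)$ for all $z$. Coupling $\mu(\cdot|A)$ and $\mu(\cdot|A')$ through $\mu$ gives $r\le-\log\mu(A)-\log\mu(A')$.
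\end{proof}

A spectral gap alone gives such a statement with $B_2^n$ in place of $B$. For unconditional measures, the corollary replaces this Euclidean ball by $B_1^n$.

\section{Logarithmic Sobolev inequality for reflection groups}\label{sec:lsi}

We shall use the HWI inequality~\cite{OV}: if $\pi$ has a finite second moment and a $C^2$ potential with Hessian at least $-\beta\,\id$, $\beta\ge0$, then for $\int h^2d\pi=1$,
\begin{equation}\label{HWI}
\ent_\pi(h^2)\le2\,W_2(h^2\pi,\pi)\,\|\nabla h\|_{L^2(\pi)}+\frac\beta2\,W_2^2(h^2\pi,\pi).
\end{equation}
Combined with Theorem~\ref{th:transport}, it gives a logarithmic Sobolev inequality for $\mu$ only when $\alpha$ is small. We shall apply it instead to auxiliary measures of bounded dimension, through the following version of the criterion of Cattiaux, Guillin and Wu~\cite{CGW}.

\begin{lemma}\label{lem:CGW}
Let $\pi$ be a probability measure with a $C^2$ potential whose Hessian is at least $-\beta\,\id$, $\beta\ge0$. Assume that $\gap(\pi)\ge\ell>0$ and that
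\begin{equation}\label{lyap}
\int|y|^2h^2d\pi\le A\int\big(|\nabla h|^2+h^2\big)\,d\pi
\end{equation}
for all bounded Lipschitz $h$. Then $\ls(\pi)\ge c(\beta,\ell,A)>0$.
\end{lemma}

\begin{proof}
Let $\int h^2d\pi=1$, $\mathcal E=\int|\nabla h|^2d\pi$ and $W=W_2(h^2\pi,\pi)$. Using~\eqref{lyap} for $h$ and for the constant $1$, we get $W^2\le2A\mathcal E+4A$. By~\eqref{HWI},
$$\ent_\pi(h^2)\le\mathcal E+(1+\beta/2)W^2\le C_1\mathcal E+C_2,$$
where $C_1,C_2$ depend only on $\beta$ and $A$. We conclude with the spectral gap and Rothaus' inequality $\ent_\pi(h^2)\le\ent_\pi\big((h-\int h\,d\pi)^2\big)+2\var_\pi(h)$; see~\cite[\S5.1]{BGL}.
\end{proof}

A \emph{root line} of a reflection group is a line $\fix(R)^\perp$, where $R$ is a reflection in the group.

\begin{theorem}\label{th:lsi}
Let $\mu$ be invariant under a finite reflection group $G$ with no non-zero fixed vector. Let $0\le\alpha<\lambda$ and $\gamma>0$. Assume that $D^2\Phi\ge-\alpha\,\id$ and that, for every root line $E$ and every $x$, the measure $\mu_{x,E}$ has spectral gap at least $\lambda$ and satisfies $(Q_\gamma)$. Then
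$$\ls(\mu)\ge c(\alpha,\lambda,\gamma)>0,$$
where the constant depends only on the three parameters. In particular, this applies with $\gamma=\min(\rho,\lambda)/2$ if $(Q_\gamma)$ is replaced by $\ls(\mu_{x,E})\ge\rho>0$.
\end{theorem}

The proof uses a localization scheme in the sense of Chen and Eldan~\cite{CE}, and~\eqref{stability} below is their entropic stability estimate. Conditioning on a Gaussian observation also underlies~\cite{BB}. The treatment of one block at a time recalls the martingale method of Lu and Yau~\cite{LY}. The point of the scheme is that Proposition~\ref{prop:gap} applies to every measure it produces.

\begin{proof}
Put $\delta=\lambda-\alpha$. The root lines decompose the identity (Lemma~\ref{lem:split}), so Theorem~\ref{th:transport} gives $W_2^2(\cdot,\mu)\le T\,\KL(\cdot|\mu)$ with $T=2000/\min(\delta,\delta\gamma/\lambda)$. Set
$$q_0=\frac1{2\lambda T}\in(0,1),\qquad k=\lceil2\lambda T\rceil .$$
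Let $f$ be a smooth Lipschitz function, bounded above and below by positive constants, with $\int f\,d\mu=1$. It is enough to bound $\ent_\mu(f)$ by a multiple of $I=\int|\nabla f|^2f^{-1}d\mu$. Let $(X,X')$ be an optimal coupling of $\mu$ and $f\mu$ for $W_2$.

\medskip\noindent\emph{Step 1: partial observations.}
Take the decomposition $\R^n=F_0\oplus F_1\oplus\dots\oplus F_N$ given by Lemma~\ref{lem:split} for this $k$. Replacing it by its image under a suitable element of $G$, we may assume that
\begin{equation}\label{F0}
\E|P_{F_0}(X-X')|^2\le q_0\,\E|X-X'|^2 .
\end{equation}
For $S\subset\{1,\dots,N\}$, let $\Pi_S$ be the projection onto $F_S=F_0\oplus\bigoplus_{j\in S}F_j$. Let $\xi$ be a centered Gaussian vector with covariance $\lambda^{-1}\id$, independent of $(X,X')$. Put $Z=X+\xi$ and $Z_S=\Pi_SZ$. The law of $X$ given $Z_S=z$ is
$$d\mu_{S}^{z}(x)\ \propto\ \exp\Big(-\Phi(x)-\frac\lambda2|\Pi_Sx-z|^2\Big)\,dx,\qquad z\in F_S .$$
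The Hessian of its potential is at least $-\alpha\,\id+\lambda\Pi_S$. If a root line lies in a block $F_j$ with $j\ge1$ and $j\notin S$, then $\mu_S^z$ is invariant under the corresponding reflection, and has the same conditional measures as $\mu$ in that direction. These root lines decompose $\id-\Pi_S$. So $\mu_S^z$ is in Setting~\ref{setting}, with
$$H\ge-\alpha\,\id+\lambda\Pi_S+\lambda(\id-\Pi_S)=\delta\,\id .$$
By Proposition~\ref{prop:gap},
\begin{equation}\label{postgap}
\gap(\mu_S^z)\ge\delta\qquad\text{for all }S\text{ and all }z\in F_S .
\end{equation}
Define $f_S(z)=\int f\,d\mu_S^z$ and
$$b(S)=\E\,\ent_{\mu_S^{Z_S}}(f)=\ent_\mu(f)-\E\big[(f_S\log f_S)(Z_S)\big].$$
Let $\E_q$ denote the expectation over a random set $S$ which contains each $j$ independently with probability $q$, and let $\bar b(q)=\E_q\,b(S)$.

\medskip\noindent\emph{Step 2: the values at $q=q_0$ and $q=1$.}
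The function $f_S$ is the density of the law of $\Pi_S(X'+\xi)$ with respect to the law of $Z_S$. Joint convexity of the relative entropy gives
$$\E\big[(f_S\log f_S)(Z_S)\big]\le\frac\lambda2\,\E|\Pi_S(X-X')|^2 .$$
Apply $\E_{q_0}$ and use~\eqref{F0}. The right-hand side becomes at most $\lambda q_0W_2^2(f\mu,\mu)\le\frac12\ent_\mu(f)$. For $q=1$ we have $\Pi_S=\id$, so the potential of $\mu_S^z$ has Hessian at least $\delta\,\id$, and $\ls(\mu_S^z)\ge\delta$ by the Bakry--\'Emery criterion~\cite{BGL}. We have shown that
\begin{equation}\label{ends}
\bar b(q_0)\ge\frac12\ent_\mu(f),\qquad\bar b(1)\le\frac I{2\delta}.
\end{equation}

\medskip\noindent\emph{Step 3: the law of one observed block.}
Let $j\in S$ and $S'=S\setminus\{j\}$. Let $\pi$ be the law of $P_{F_j}Z$ given $Z_{S'}=z$. We claim that
\begin{equation}\label{rhostar}
\ls(\pi)\ge\rho_*=\rho_*(\alpha,\lambda,\gamma)>0 .
\end{equation}
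We check the three hypotheses of Lemma~\ref{lem:CGW}. The measure $\pi$ is the law of $P_{F_j}Y+P_{F_j}\xi$, where $Y\sim\mu_{S'}^z$ is independent of $P_{F_j}\xi$. By~\eqref{postgap}, $\gap(\pi)^{-1}\le\delta^{-1}+\lambda^{-1}$.

Next, the Hessian of the potential of $\pi$ at $\zeta\in F_j$ is $\lambda\,\id-\lambda^2\Sigma$, where $\Sigma$ is the covariance of $P_{F_j}x$ under $\mu_S^{z+\zeta}$. By~\eqref{postgap} again, this Hessian is at least $-(\lambda^2/\delta)\,\id$.

Finally, write $P_{F_j}=\sum c_EP_E$ with root lines $E\subset F_j$, so that $\sum c_E=\dim F_j\le k$. The conditional measures of $\mu_{S'}^z$ along these lines satisfy $(Q_\gamma)$. Squaring, integrating and summing with the weights $c_E$, we find for bounded Lipschitz $u$
$$\gamma^2\int|P_{F_j}x|^2u^2\,d\mu_{S'}^z\le2\int|P_{F_j}\nabla u|^2d\mu_{S'}^z+2\lambda k\int u^2d\mu_{S'}^z .$$
Apply this to $h(P_{F_j}Y+P_{F_j}\xi)$ as a function of $Y$. Apply Fact~\ref{fact:Q}, with $\rho=\lambda$ and $d=k$, to the same expression as a function of $P_{F_j}\xi$. Since $|P_{F_j}Y+P_{F_j}\xi|^2\le2|P_{F_j}Y|^2+2|P_{F_j}\xi|^2$, we obtain~\eqref{lyap} with $A$ depending only on $k,\lambda,\gamma$. This proves~\eqref{rhostar}.

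\medskip\noindent\emph{Step 4: a differential inequality.}
With the same notation, $f_{S'}(z)=\int f_S(z+\zeta)\,d\pi(\zeta)$. So $b(S')-b(S)$ is the average of $\ent_\pi(f_S(z+\cdot))$ over $z=Z_{S'}$. By~\eqref{rhostar} and the orthogonality of the blocks,
\begin{equation}\label{sumj}
\sum_{j\in S}\big(b(S\setminus\{j\})-b(S)\big)\le\frac1{2\rho_*}\,\E\Big[\frac{|\nabla f_S|^2}{f_S}(Z_S)\Big].
\end{equation}
Fix $z\in F_S$, let $\nu=f\mu_S^z/f_S(z)$, and let $v=\int\Pi_Sx\,d\nu-\int\Pi_Sx\,d\mu_S^z$. Differentiation under the integral gives $\nabla\log f_S(z)=\lambda v$. For $p\in F_S$, tilting $\mu_S^z$ by $e^{p\cdot x}$ produces $\mu_S^{z+p/\lambda}$. By~\eqref{postgap}, the log-Laplace transform of $\mu_S^z$, restricted to $F_S$, therefore has Hessian at most $\delta^{-1}\id$. It follows that $p\cdot v\le\KL(\nu|\mu_S^z)+|p|^2/(2\delta)$. Choosing $p=\delta v$ gives $|v|^2\le2\,\KL(\nu|\mu_S^z)/\delta$, that is,
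\begin{equation}\label{stability}
\frac{|\nabla f_S(z)|^2}{f_S(z)}\le\frac{2\lambda^2}\delta\,\ent_{\mu_S^z}(f).
\end{equation}
Hence the right-hand side of~\eqref{sumj} is at most $C\,b(S)$, where $C=\lambda^2/(\rho_*\delta)$. Differentiating the polynomial $\bar b$, we get
$$-q\,\bar b'(q)=\E_q\sum_{j\in S}\big(b(S\setminus\{j\})-b(S)\big)\le C\,\bar b(q).$$
So $q^C\bar b(q)$ is non-decreasing on $(0,1]$. With~\eqref{ends}, this gives $q_0^C\,\ent_\mu(f)\le I/\delta$. Thus $\ls(\mu)\ge\delta q_0^C/2$, and this number depends only on $\alpha,\lambda,\gamma$. The last sentence of the theorem follows from Fact~\ref{fact:Q}.
\end{proof}

\begin{remark}
The proof also covers arbitrary isometries $R_i$ such that $\R^n$ is the orthogonal sum of the spaces $E_i$, of dimension at most $d$, under the same hypotheses on $D^2\Phi$ and on the $\mu_{x,E_i}$. One takes $F_0=\{0\}$, $F_j=E_j$ and $k=d$, and the constant then depends also on $d$.
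\end{remark}

\section{An application to spin systems with convex interactions}\label{sec:spin}

On the line, our hypotheses survive multiplication by an even unimodal factor. For the spectral gap this is due to Roustant, Barthe and Iooss~\cite{RBI}; see also~\cite[Proposition~6]{BK}.

\begin{lemma}\label{lem:unimodal}
Let $\sigma$ and $\tau=\chi\sigma$ be even probability measures on $\R$ with positive continuous densities, where $\chi$ is non-increasing on $[0,\infty)$. If $\gap(\sigma)\ge\lambda$, then $\gap(\tau)\ge\lambda$. If moreover $\ls(\sigma)\ge\rho>0$, then $\tau$ satisfies $(Q_\gamma)$ with $\gamma=\min(\rho,\lambda)/4$.
\end{lemma}

\begin{proof}
We may assume $\rho\le\lambda$. Let $g$ be bounded and Lipschitz on $[0,\infty)$ with $g(0)=0$, and let $0<b\le\infty$. The odd extension of $t\mapsto g(\min(t,b))$ has mean zero for $\sigma$. The Poincar\'e inequality and, for the second estimate, Fact~\ref{fact:Q} give
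$$\int_0^bg^2d\sigma\le\frac1\lambda\int_0^bg'^2d\sigma,\qquad\int_0^bt^2g^2d\sigma\le\frac9{\rho^2}\int_0^bg'^2d\sigma .$$
Integrate over the level sets of $\chi$, and argue likewise on the negative half-line. For bounded Lipschitz $h$ we obtain, in $L^2(\tau)$,
$$\|h-h(0)\|\le\lambda^{-1/2}\|h'\|,\qquad\|t\,(h-h(0))\|\le3\rho^{-1}\|h'\| .$$
The first estimate gives $\gap(\tau)\ge\lambda$. It also gives $\|t\|\le\lambda^{-1/2}$ and $|h(0)|\le\|h\|+\lambda^{-1/2}\|h'\|$. Hence $\|th\|\le4\rho^{-1}\|h'\|+\lambda^{-1/2}\|h\|$, which implies $(Q_{\rho/4})$.
\end{proof}

Let $V\in C^2(\R)$ be bounded below, with $e^{-V}$ integrable and $V''\ge-\alpha$, $\alpha\ge0$. Let $W\in C^2(\R^n)$ be convex. We consider the probability measure $\mu$ with density proportional to
$$\exp\Big(-\sum_{i=1}^nV(x_i)-W(x)\Big)$$
in two situations, each with its own \emph{local measures} on $\R$.
\begin{itemize}
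\item \emph{Even spins.} The function $V$ is even, $W$ is invariant under changes of signs of the coordinates, and $\mu$ lives on $\R^n$. The only local measure is proportional to $e^{-V(t)}dt$.
\item \emph{Conservative spins.} The function $W$ is invariant under permutations of the coordinates, $n\ge2$, and $\mu$ lives on the hyperplane $\{\sum x_i=ns\}$, where $s\in\R$. The local measures are the two-site measures
$$d\sigma_u(t)\ \propto\ \exp\big(-V(u+t/\sqrt2)-V(u-t/\sqrt2)\big)\,dt,\qquad u\in\R .$$
\end{itemize}

\begin{corollary}\label{cor:spin}
In either situation, assume that the local measures have spectral gap at least $\lambda>\alpha$. Then $\gap(\mu)\ge\lambda-\alpha$, and Corollary~\ref{cor:conc} holds with $\kappa=\lambda-\alpha$, $\theta=1-\alpha/\lambda$ and $\sqrt2B_1^n$ in place of $B$. If the local measures also have logarithmic Sobolev constant at least $\rho>0$, then $\ls(\mu)\ge c(\alpha,\lambda,\rho)>0$, independently of $n$, $s$ and $W$.
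\end{corollary}

\begin{proof}
In the first case, use the group of sign changes. In the second, place the origin at $(s,\dots,s)$ and use the permutations, whose root lines are the $\R(e_i-e_j)$. In both cases $W$ is minimal at the origin of the state space, so $\mu$ is well defined. Its potential has Hessian at least $-\alpha\,\id$. On a line orthogonal to a mirror, $W$ is even and convex, and the conditional measure is a local measure multiplied by $e^{-W}$ and normalized. So Lemma~\ref{lem:unimodal} provides the hypotheses of Proposition~\ref{prop:gap}, Corollary~\ref{cor:conc} and Theorem~\ref{th:lsi}.
\end{proof}

For even log-concave spins the bound on the gap is in~\cite[Theorem~17]{BK}. For conservative spins with $W=0$ it is~\cite[Proposition~18]{BC}, up to a factor $2$. When $W=0$, a uniform logarithmic Sobolev inequality was proved by Menz and Otto~\cite{MO} for bounded Lipschitz perturbations of uniformly convex potentials; see also~\cite{BM}. The new feature is that a non-convex $V$ may be combined with a convex interaction of any size.

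As an example, take conservative spins with the double well $V(t)=t^4-at^2$, $a>0$. Then $\sigma_u$ is proportional to $e^{-6u^2t^2}\sigma_0$, and $\sigma_0\propto e^{-t^4/2+at^2}dt$ satisfies a logarithmic Sobolev inequality. By Lemmas~\ref{lem:unimodal} and~\ref{lem:CGW}, all the hypotheses of the corollary reduce to the one-dimensional condition $\gap(\sigma_0)>2a$, which holds for small $a$.

\section{Sharpness of the threshold}\label{sec:sharp}

The condition $\alpha<\lambda$ in Theorem~\ref{th:lsi} cannot be relaxed to $\alpha<C\lambda$ for any $C>1$.

\begin{proposition}\label{prop:sharp}
Let $\alpha>\lambda>0$. There are $\rho>0$ and rotation invariant probability measures $d\mu_n=e^{-\Phi_n}dx$ on $\R^n$, with $D^2\Phi_n\ge-\alpha\,\id$, such that all conditional measures on lines have spectral gap at least $\lambda$ and logarithmic Sobolev constant at least $\rho$, while $\gap(\mu_n)\to0$.
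\end{proposition}

\begin{proof}
Choose $r_0$ with $\lambda<r_0^{-2}<\alpha$. Take a smooth function $\omega\ge0$ with compact support in $(0,\infty)$ such that $\omega(r_0)=r_0^{-1}-\lambda r_0$ and $\omega'\ge-\alpha-\lambda$, with equality at $r_0$. Let $\phi'(r)=\lambda r+\omega(r)$, and let $\Phi_n(x)=n\phi(|x|/\sqrt n)$ up to a normalizing constant.

With $r=|x|/\sqrt n$, the eigenvalues of $D^2\Phi_n(x)$ are $\phi''(r)\ge-\alpha$ and $\phi'(r)/r\ge\lambda$. Parametrize a line by the signed distance $t$ to its point closest to the origin. The derivative of $\Phi_n$ along the line is $t\phi'(r)/r$, which is at least $\lambda t$ for $t\ge0$. So Lemma~\ref{lem:unimodal} applies to the conditional measure, with $\sigma$ Gaussian of variance $1/\lambda$. It gives the gap $\lambda$ and $(Q_{\lambda/4})$, and Lemma~\ref{lem:CGW} then gives $\rho$.

Under $\mu_n$, the variable $r$ has density proportional to $r^{-1}e^{-n\Theta(r)}$, where $\Theta(r)=\phi(r)-\log r$. We have $\Theta'(r_0)=0$ and $\Theta''(r_0)=r_0^{-2}-\alpha<0$. Hence a small enough interval around $r_0$ has a mass which is exponentially small in $n$, relative to the mass on each side of it. A Lipschitz function of $r$, equal to $0$ on one side and to $1$ on the other, shows that $\gap(\mu_n)\to0$.
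\end{proof}

\appendix
\section*{Appendix: Splitting a reflection group into small blocks}

We use the following facts from~\cite[Chapter~1]{H}. A finite reflection group with no non-zero fixed vector is generated by the reflections associated with a basis $\Delta$ of unit vectors, the simple roots. The scalar product of two distinct simple roots is either $0$ or at most $-1/2$. Join two simple roots when they are not orthogonal. The resulting graph is a forest, since the sum of the roots on a circuit would have non-positive squared norm.

\begin{lemma}\label{lem:split}
Let $G$ be a finite reflection group on $\R^n$ with no non-zero fixed vector. Then $\id$ is a positive combination of the projections onto the root lines. Moreover, for every integer $k\ge1$ there is an orthogonal decomposition $\R^n=F_0\oplus F_1\oplus\dots\oplus F_N$ such that:
\begin{enumerate}
\item for $j\ge1$, $\dim F_j\le k$ and $P_{F_j}$ is a positive combination of projections onto root lines contained in $F_j$;
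\item $\displaystyle\frac1{|G|}\sum_{U\in G}P_{UF_0}\le\frac1{k+1}\,\id$.
\end{enumerate}
The first property is preserved when an element of $G$ is applied to the decomposition.
\end{lemma}

\begin{proof}
Let $\Delta'\subset\Delta$ be connected, with span $F$, and let $G'$ be the group generated by the corresponding reflections. A $G'$-invariant subspace either contains a given root of $\Delta'$ or is orthogonal to it. By connectedness, $G'$ acts irreducibly on $F$, and it fixes $F^\perp$ pointwise. As in the Appendix of~\cite{BC}, the sum of the projections onto the root lines of $G'$ is symmetric and commutes with $G'$, so it is a positive multiple of $P_F$. Applying this to the components of $\Delta$ gives the first claim.

From a tree with $r$ vertices one can delete at most $r/(k+1)$ vertices so that the remaining components have at most $k$ vertices each. Indeed, if $r>k$, root the tree and delete a deepest vertex whose subtree has more than $k$ vertices. The subtrees of its children have at most $k$ vertices. We continue with the rest of the tree, which has at most $r-k-1$ vertices.

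Do this in each component of $\Delta$. Let $F_1,\dots,F_N$ be the spans of the remaining components, which are mutually orthogonal, and let $F_0$ be the orthogonal complement of their sum. The first property follows from the first paragraph.

Let $D$ be the span of a component of $\Delta$. The space $F_0$ is the sum of its intersections with these spaces, and $\dim(F_0\cap D)\le\dim D/(k+1)$. The average of the $P_{UF_0}$ is symmetric, preserves $D$ and commutes with $G$. So it is scalar on $D$, and taking traces shows that the scalar is $\dim(F_0\cap D)/\dim D$. This is the second property. The last assertion holds because $G$ permutes the root lines.
\end{proof}

\end{document}
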